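# Relaxed Quasimonotone Variational Inequalities without Norm Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Hadjisavvas proved that the variational inequality of an upper hemicontinuous, relaxed $\mu$ quasimonotone operator with weak\* compact values is solvable on every norm compact convex set. We treat the same operators on a weakly compact convex subset $K$ of a Banach space. There is always a point with residual at most $7\mu\alpha(K)$, where $\alpha$ is the Kuratowski measure of noncompactness. There is an exact solution if the nonzero elements of the convex hulls of the values have norm larger than $30\mu R(K)$, where $R(K)$ is a radius of curvature modulo compact sets. Both $\alpha(K)$ and $R(K)$ vanish when $K$ is norm compact. On each closed bounded convex subset of a Hilbert space, both bounds are optimal up to absolute constant factors. We also give versions for coercive problems on unbounded sets.

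**Keywords** Variational inequalities · Relaxed $\mu$ quasimonotone operators · Weak compactness · Measure of noncompactness · Approximate solutions

## 1 Introduction

Consider a real normed space $X$, a nonempty convex set $K\subseteq X$ and an operator $T:K\to2^{X^*}\setminus\{\emptyset\}$ with weak\* compact values. Put
$$f(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle .$$
For $\sigma\ge0$, let $S_\sigma(T,K)$ be the set of all $x\in K$ such that
$$f(x,y)\ge-\sigma\|y-x\|,\qquad\forall y\in K.\tag{1}$$
We say that these points have residual at most $\sigma$. The set $S(T,K)=S_0(T,K)$ consists of the solutions of the Stampacchia variational inequality.

Aussel and Hadjisavvas [1] obtained solutions for quasimonotone operators on weakly compact sets under a mild continuity assumption. Following work on relaxed pseudomonotone operators [2], Bai and Hadjisavvas [3] allowed an error $\mu\|y-x\|^2$ in the definition of quasimonotonicity. For upper hemicontinuous $T$, they proved existence when $K$ is norm compact, and also when $T$ is coercive and a suitable truncation of $K$ is norm compact. Castellani and Giuli [4] passed to equilibrium problems and weakened the continuity assumption.

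Norm compactness excludes all balls of infinite-dimensional spaces. It can be avoided for operators that are monotone up to an error measured by a compact seminorm, as in Dubinskii's theory; see [5] for recent results. It can also be avoided on small Hilbert balls, where Ricceri [6] proved existence for $C^{1,1}$ operators that do not vanish at the center and satisfy a weak semicontinuity condition.

Here we keep the assumptions of [3] on the operator and let $K$ be weakly compact, with $X$ complete or $K$ separable. In Sect. 2 we prove that (1) is always solvable with $\sigma=7\mu\alpha(K)$. We then prove that it is solvable with $\sigma=0$ if all nonzero elements of the sets $\operatorname{co}T(x)$ have norm larger than $30\mu R(K)$, with $R(K)$ as in Definition 1.2 below. Each statement contains the existence result of [3] for compact sets, and each has a coercive version. In Sect. 3 we show that, for every closed bounded convex set in a Hilbert space, only the numerical constants can be improved.

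We now collect the notation. The closed ball with center $c$ and radius $t$ is $\overline B(c,t)$, and $B^*$ is the closed unit ball of $X^*$. Topological terms refer to the norm unless stated otherwise. *Upper hemicontinuity* of $T$ means weak\* upper semicontinuity on every line segment in $K$. For a bounded set $A$, the Kuratowski measure $\alpha(A)$ is the infimum of all $d>0$ such that finitely many sets of diameter at most $d$ cover $A$. We will often use that $f(x,\cdot)$ is convex and weakly lower semicontinuous.

**Definition 1.1** [3] Let $\mu\ge0$. The operator $T$ is *relaxed $\mu$ quasimonotone* if, for $x,y\in K$,
$$f(x,y)>0\implies f(y,x)\le\mu\|y-x\|^2 .$$

The case $\mu=0$ is quasimonotonicity. Every single-valued $\mu$-Lipschitz operator is relaxed $\mu$ quasimonotone.

**Definition 1.2** Let $K$ be weakly compact and convex. For $\ell\in X^*$ with $\|\ell\|=1$ and $\varepsilon>0$, consider the slice $K(\ell,\varepsilon)=\{y\in K:\langle\ell,y\rangle\le\min_K\ell+\varepsilon\}$. We set
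$$R(K)=\sup_{\ell,\varepsilon}\frac{\alpha(K(\ell,\varepsilon))^2}{\varepsilon}\in[0,+\infty].$$

Measuring slices by $\alpha$ is a familiar device in Banach space geometry; see Rolewicz [7]. Clearly $R(K)=0$ if $K$ is compact. If $K=\overline B(0,\rho)$ in a Hilbert space, then $\|y+\rho\ell\|^2\le2\rho\varepsilon$ on $K(\ell,\varepsilon)$, so $R(K)\le8\rho$. If $Q$ is compact and convex, then $(K+Q)(\ell,\varepsilon)\subseteq K(\ell,\varepsilon)+Q$, so $R(K+Q)\le R(K)$. Thus $R(K)$ acts as a radius of curvature that ignores compact summands.

We always have
$$\alpha(K)\le2R(K).\tag{2}$$
Indeed, suppose $\alpha(K)>0$, so that $\dim X=\infty$. For $d>\alpha(K)$, cover $K$ by finitely many balls of radius $d$, and take a unit functional $\ell$ vanishing at their centers. Then $K(\ell,2d)=K$, whence $\alpha(K)^2\le2dR(K)$.

Finally, we state the form of Ky Fan's lemma [8] that we need.

**Lemma 1.1** *Let $C$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $\Gamma(y)$, $y\in C$, be closed subsets of $C$. If $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_i\Gamma(y_i)$ for all $y_1,\dots,y_n\in C$, then the sets $\Gamma(y)$ have a common point.*

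## 2 Existence Results

Up to and including Theorem 2.1 we assume the following.

**(H)** $K$ is nonempty, convex and weakly compact; $X$ is complete or $K$ is separable; $T$ is relaxed $\mu$ quasimonotone and upper hemicontinuous, with nonempty weak\* compact values.

This assumption passes to nonempty closed convex subsets of $K$. Also, $K$ is norm complete, since a Cauchy sequence converges to any of its weak cluster points. For $y\in K$, define the closed set
$$G(y)=\{z\in K:f(y,z)\le\mu\|z-y\|^2\}.$$

The first lemma contains the arguments of [3, Lemma 2.1 and Proposition 2.2], which in turn build on [1].

**Lemma 2.1** *Let $x,y,v\in K$.*

(i) *If $f(x,v)<0$, then $x\notin G(x+s(v-x))$ for all small $s>0$.*

(ii) *If $x\notin G(y)$, then $f(z,y)\le0$ for all $z\in K$ near $x$.*

(iii) *If $S(T,K)=\emptyset$, then $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_iG(y_i)$ for all $y_1,\dots,y_n\in K$.*

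*Proof* (i) Take $\delta>0$ with $f(x,v)<-\delta$, and put $x_s=x+s(v-x)$. For small $s>0$, upper hemicontinuity gives $\langle y^*,v-x\rangle<-\delta$ for all $y^*\in T(x_s)$. Hence, for small $s>0$,
$$f(x_s,x)>s\delta>\mu s^2\|v-x\|^2.$$

(ii) Points $z$ near $x$ lie outside the closed set $G(y)$, and Definition 1.1 gives $f(z,y)\le0$.

(iii) Suppose that $x\in\operatorname{co}\{y_1,\dots,y_n\}$ lies in no $G(y_i)$. By (ii) and convexity, $f(z,x)\le0$, and so $x\in G(z)$, for all $z\in K$ near $x$. By (i), $x\in S(T,K)$. □

The sets $G(y)$ need not be weakly closed. The next lemma measures what is lost in a weak limit.

**Lemma 2.2** *Suppose that $S(T,K)=\emptyset$. Then $\mu>0$, and the following hold.*

(i) *Every nonempty closed convex set $C\subseteq K$ contains a point $e$ such that $f(y,e)\le\mu(\operatorname{diam}C)^2$ for all $y\in C$.*

(ii) *There are $m\in K$ and $r\in(0,\alpha(K)]$ such that, for all $y\in K$ and $r'>r$,*
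$$f(y,m)\le\mu(\|y-m\|+r)^2,\qquad\alpha\big(G(y)\cap\overline B(m,r')\big)\ge r.\tag{3}$$

*Proof* The sets $\{z\in C:f(y,z)\le\mu(\operatorname{diam}C)^2\}$, $y\in C$, are weakly closed and contain $G(y)\cap C$. Thus (i) follows from Lemmas 2.1(iii) and 1.1.

The same lemmas, applied on polytopes, show that the sets $G(y)$ have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $K$ containing them, let $m$ be its weak limit, and put $r=\lim_{z,\mathcal U}\|z-m\|$. For $y^*\in T(y)$,
$$\langle y^*,m-y\rangle=\lim_{z,\mathcal U}\langle y^*,z-y\rangle\le\mu\lim_{z,\mathcal U}\|z-y\|^2\le\mu(\|y-m\|+r)^2 .$$
If $\mu r=0$, then $m$ lies in every $G(y)$, and $m\in S(T,K)$ by Lemma 2.1(i). Hence $\mu r>0$.

It remains to prove that $\alpha(E)\ge r$ for every $E\in\mathcal U$. If $E$ is a finite union of sets of diameter at most $d$, then one of them, say $P$, belongs to $\mathcal U$. For $z\in P$, the weakly closed ball $\overline B(z,d)$ contains $P$, and hence contains $m$. Thus $r\le d$. □

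We also need a category criterion for the existence of a solution.

**Lemma 2.3** *Let $Y\subseteq K$ be nonempty and closed. Suppose that, for each $w\in K-K$, the set*
$$N_w=\{z\in Y:\langle z^*,w\rangle\ne0\text{ for some }z^*\in T(z)\}$$
*is meager in $Y$. Then $Y\cap S(T,K)\neq\emptyset$.*

*Proof* Put $W=K-K$. If $K$ is separable, Baire's theorem gives $z\in Y$ lying outside $N_w$ for all $w$ in a countable dense subset of $W$. Every element of $T(z)$ then vanishes on $W$, so $z\in S(T,K)$.

Now let $X$ be complete. We use the easy half of Grothendieck's double limit criterion [9]:

(D) If $(g_i)$ is bounded in $X^*$, $(d_j)$ lies in $W$ and $a<b$, then it is impossible that $\langle g_i,d_j\rangle\le a$ for all $i<j$ and $\langle g_i,d_j\rangle\ge b$ for all $i>j$.

Indeed, a weak\* cluster point $g$ of $(g_i)$ and a weak cluster point $d$ of $(d_j)$ would satisfy $b\le\langle g,d\rangle\le a$.

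Suppose that $Y\cap S(T,K)=\emptyset$. For $z\in Y$, choose $d_z\in K-z$ with $f(z,z+d_z)<0$. The image under $T$ of the segment $[z,z+d_z]$ is weak\* compact, and therefore bounded. By Baire's theorem there are $\delta,M>0$ and a nonmeager set $E_0\subseteq Y$ such that
$$f(z,z+d_z)<-4\delta,\qquad T([z,z+d_z])\subseteq MB^*,\qquad\forall z\in E_0 .$$

*Claim.* For every nonmeager $E\subseteq E_0$ and every finite $W_0\subseteq W$, there is $g\in MB^*$ such that $g\ge-\delta$ on $W_0$ and $\{z\in E:\langle g,d_z\rangle\le-2\delta\}$ is nonmeager.

To prove this, we shrink $E$ three times, keeping it nonmeager. Put $D=\operatorname{diam}K$. First remove the sets $N_w$, $w\in W_0$. For $z\in E$ and all small $s>0$, upper hemicontinuity now gives
$$T(z+sd_z)\subseteq\{g:\langle g,d_z\rangle<-4\delta,\ g>-\delta\text{ on }W_0\}.$$
Second, by considering the values $s=1/n$, arrange that one $s\in(0,1)$ with $9\mu sD^2\le\delta/2$ works for all $z\in E$. Third, arrange that $\operatorname{diam}E\le s\min\{D,\delta/(2M)\}$. This is possible because a locally meager set is meager, by the Banach category theorem [10, §10].

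Put $y_z=z+sd_z$ and choose $g_z\in T(y_z)$. Let $z,z'\in E$ satisfy $\langle g_z,d_{z'}\rangle>-2\delta$. Then
$$\langle g_z,y_{z'}-y_z\rangle>2s\delta-s\delta/2>0.$$
Since $\|y_{z'}-y_z\|\le3sD$, relaxed quasimonotonicity gives $\langle g_{z'},y_{z'}-y_z\rangle\ge-s\delta/2$. Therefore
$$\langle g_{z'},d_z\rangle\le\langle g_{z'},d_{z'}\rangle+\delta<-3\delta .$$
If no $g_z$ had the property in the Claim, we could successively choose $z_1,z_2,\ldots\in E$ with $\langle g_{z_i},d_{z_j}\rangle>-2\delta$ for $i<j$. We would then have $\langle g_{z_i},d_{z_j}\rangle<-3\delta$ for $i>j$. This contradicts (D) for the sequence $(-g_{z_i})$, and the Claim follows.

For $i=1,2,\dots$, pick $z_i\in E_{i-1}$ and apply the Claim to $E_{i-1}$ and $\{d_{z_1},\dots,d_{z_i}\}$. Denote the resulting functional by $g_i$ and the resulting nonmeager subset by $E_i$. Then $\langle g_i,d_{z_j}\rangle\le-2\delta$ for $i<j$, and $\langle g_i,d_{z_j}\rangle\ge-\delta$ for $i>j$. This again contradicts (D). □

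The central step is to find a point of small residual near an approximate solution of the Minty inequality. The statement is in the spirit of the Brøndsted–Rockafellar theorem [11]. The usual method of adding a monotone penalty to $T$ is not available, since even a constant perturbation can destroy relaxed quasimonotonicity: compare $2-x^{1/3}$ and $-x^{1/3}$ on $[-1,1]$. Nor does hemicontinuity allow us to pass to the limit in $T$ along arbitrary sequences. We use nested balls and Lemma 2.3 instead.

**Proposition 2.1** *Let $c_0\in K$, $t_0>0$, $\lambda_0\ge0$ and $K_0=K\cap\overline B(c_0,t_0)$. Suppose that $f(y,c_0)\le\lambda_0t_0$ for all $y\in K_0$. Then $K_0\cap S_\sigma(T,K)\ne\emptyset$ for every $\sigma>\lambda_0+4\mu t_0$.*

*Proof* Suppose that $K_0\cap S_\sigma(T,K)=\emptyset$.

*Step 1: $S(T,K_0)=\emptyset$.* Let $x\in S(T,K_0)$ and $y\in K$, and put $\beta=\|y-x\|/t_0$. The point $z=(y+\beta c_0)/(1+\beta)$ lies in $K_0$, so
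$$0\le(1+\beta)f(x,z)\le f(x,y)+\beta f(x,c_0)\le f(x,y)+\lambda_0\|y-x\|.$$
Thus $x\in S_\sigma(T,K)$, contrary to our supposition.

*Step 2: chains of balls.* For a triple $p=(c,t,\lambda)$ with $c\in K$, $t>0$ and $\lambda\ge0$, write $K_p=K\cap\overline B(c,t)$. We say that $p'=(c',t',\lambda')$ *refines* $p$ if $\tau:=t'/t<1$, $\lambda'\ge\lambda$, and some $e\in K_p$ satisfies
$$c'=\tau c+(1-\tau)e,\qquad(1-\tau)f(y,e)\le(\lambda'-\lambda)t',\quad\forall y\in K_{p'}.\tag{4}$$
In this case $\|c'-c\|\le t-t'$ and $\|e-c'\|\le t'$, so $e\in K_{p'}\subseteq K_p$. After division by $t'$, (4) reads
$$\frac{c'}{t'}-\frac ct=\Big(\frac1{t'}-\frac1t\Big)e,\qquad\Big(\frac1{t'}-\frac1t\Big)f(y,e)\le\lambda'-\lambda .$$
Adding two such relations and using the convexity of $f(y,\cdot)$, we see that refinement is transitive. Convexity also shows that every refinement $p=(c,t,\lambda)$ of $p_0=(c_0,t_0,\lambda_0)$ satisfies
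$$f(y,c)\le\lambda t,\qquad\forall y\in K_p.\tag{5}$$

A *chain* is a sequence $p_k=(c_k,t_k,\lambda_k)$, starting at $p_0$, in which each term refines the preceding one, $t_k\to0$, and $\lambda_\infty:=\lim\lambda_k<\sigma$. Its *limit* is the unique common point of the sets $K_{p_k}$. We have the following extension property.

(E) If $p=(c,t,\lambda)$ equals or refines $p_0$, and $\lambda+4\mu t<\sigma$, then $p$ belongs to a chain.

Indeed, choose $q\in(0,1)$ with $\lambda+4\mu t/q<\sigma$. By Step 1 and Lemma 2.2(i), applied to $K_0$, there is $e\in K_p$ with $f(y,e)\le4\mu t^2$ on $K_p$. Hence
$$\big(qc+(1-q)e,\ qt,\ \lambda+4\mu(1-q)t/q\big)$$
refines $p$. Repeating this with the same $q$ gives a chain with $\lambda_\infty=\lambda+4\mu t/q$.

Let $Y\subseteq K_0$ be the closure of the set of all limits of chains. By (E), $Y\ne\emptyset$.

*Step 3: nowhere dense subsets of $Y$.* Fix $w=u_1-u_2$ with $u_1,u_2\in K_0$, and an integer $n\ge1$. Put
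$$A_{w,n}=\{z\in K:\langle z^*,w\rangle\le-1/n\text{ for some }z^*\in T(z)\cap nB^*\}.$$
We claim that $A_{w,n}\cap Y$ is nowhere dense in $Y$. Let $x$ be the limit of a chain $(p_k)$. It suffices to find, in every neighborhood of $x$, an open ball that meets $Y$ and misses $A_{w,n}$.

Since $x\notin S_\sigma(T,K)$, there are $v\in K$ and $L>\|v-x\|$ with $f(x,v)<-\sigma L$. For sufficiently small $\gamma\in(0,1)$, the points $v_i=(1-\gamma)v+\gamma u_i$, $i=1,2$, satisfy
$$\|v_i-x\|<L,\qquad f(x,v_i)<-\sigma L .$$
Fix such a $\gamma$. Choose $\eta\in(0,1/3)$ with $\|v_1-x\|<(1-3\eta)L$ and $3n\eta<\gamma/(2nL)$. Then fix $k$ so large that $t_k<L$, $\|v_1-c_k\|<(1-3\eta)L$, and
$$\varepsilon:=\lambda_\infty-\lambda_k<\min\Big\{\frac{\gamma}{2nL},\ \eta(\sigma-\lambda_\infty)\Big\}.\tag{6}$$
The points $a_i=c_k+(t_k/L)(v_i-c_k)\in K$ satisfy
$$\|a_1-c_k\|<(1-3\eta)t_k,\qquad a_1-a_2=\frac{\gamma t_k}{L}\,w.\tag{7}$$
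By (5) and convexity, $f(x,a_i)\le\lambda_kt_k-\sigma t_k<0$. Lemma 2.1(i) and (ii) give $s\in(0,1)$ and a neighborhood $U$ of $x$ such that the points $y_i=x+s(a_i-x)$ satisfy
$$f(z,y_i)\le0,\qquad\forall z\in K\cap U,\quad i=1,2.\tag{8}$$

All these data are now fixed, and we let $l\to\infty$. Take $l>k$ so large that $K_{p_l}\subseteq U$ and $\tau_l:=t_l/t_k<s$. Since $p_l$ refines $p_k$, there is $e_l\in K_{p_l}$ with
$$c_l-e_l=\tau_l(c_k-e_l),\qquad(1-\tau_l)f(z,e_l)\le\varepsilon t_l,\quad\forall z\in K_{p_l}.\tag{9}$$
Define $m_l=e_l+(\tau_l/s)(y_1-e_l)\in K$. By (8), (9) and convexity,
$$f(z,m_l)\le\frac{1-\tau_l/s}{1-\tau_l}\,\varepsilon t_l\le\varepsilon t_l,\qquad\forall z\in K_{p_l}.\tag{10}$$
As $e_l\to x$, we have the norm limits
$$\frac{m_l-e_l}{t_l}\to\frac{a_1-x}{t_k},\qquad\frac{m_l-c_l}{t_l}\to\frac{a_1-c_k}{t_k}.\tag{11}$$
Let $O_l$ be the open ball with center $m_l$ and radius $3\eta t_l$. By (7) and (11), for large $l$,
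$$O_l\subseteq\overline B(c_l,t_l)\subseteq\overline B(x,2t_l).$$

We first show that $O_l$ meets $Y$. By (10), the triple
$$p'=\big(\eta c_l+(1-\eta)m_l,\ \eta t_l,\ \lambda_l+\varepsilon/\eta\big)$$
refines $p_l$, with $e=m_l$ in (4). By (6), $\lambda_l+\varepsilon/\eta+4\mu\eta t_l<\sigma$ for large $l$. Property (E) then gives a point of $Y$ in $K_{p'}$. The set $K_{p'}$ contains $m_l$ and has diameter at most $2\eta t_l$, so it lies in $O_l$.

We next show that $O_l$ misses $A_{w,n}$. Let $z\in K\cap O_l$ and $z^*\in T(z)\cap nB^*$. From (9),
$$\langle z^*,m_l-e_l\rangle=\langle z^*,m_l-z\rangle-\langle z^*,e_l-z\rangle\ge-3n\eta t_l-\frac{\varepsilon t_l}{1-\tau_l}.$$
From (8),
$$s\langle z^*,a_2-x\rangle=\langle z^*,y_2-z\rangle+\langle z^*,z-x\rangle\le2nt_l .$$
Combining these inequalities with (7) and (11), we obtain
$$\frac\gamma L\langle z^*,w\rangle=\frac{\langle z^*,a_1-x\rangle-\langle z^*,a_2-x\rangle}{t_k}\ge-3n\eta-\varepsilon-o(1),$$
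where the term $o(1)$ does not depend on $z$ or $z^*$. Since $3n\eta+\varepsilon<\gamma/(nL)$, it follows that $\langle z^*,w\rangle>-1/n$ for large $l$. This proves the claim.

*Step 4: conclusion.* For $w\in K_0-K_0$, the set $N_w$ of Lemma 2.3 is contained in $\bigcup_n(A_{w,n}\cup A_{-w,n})$, so it is meager in $Y$. That lemma, applied to $K_0$, gives $S(T,K_0)\ne\emptyset$. This contradicts Step 1. □

We can now prove the main result.

**Theorem 2.1** *Assume (H).*

(a) *There exists $x\in K$ such that*
$$\forall y\in K,\quad\exists x^*\in T(x):\quad\langle x^*,y-x\rangle\ge-7\mu\,\alpha(K)\,\|y-x\|.$$

(b) *Suppose that $R(K)<\infty$, and that $\|x^*\|>30\mu R(K)$ for every $x\in K$ and every nonzero $x^*\in\operatorname{co}T(x)$. Then $S(T,K)\ne\emptyset$.*

*Proof* There is nothing to prove if $S(T,K)\ne\emptyset$. Suppose that $S(T,K)=\emptyset$, and take $m$ and $r$ from Lemma 2.2. By (3), Proposition 2.1 applies with
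$$c_0=m,\qquad t_0=r/2,\qquad\lambda_0=9\mu r/2.$$
Since $\lambda_0+4\mu t_0=13\mu r/2<7\mu r$, there is
$$x\in S_{7\mu r}(T,K)\cap\overline B(m,r/2).$$
As $r\le\alpha(K)$, this proves (a).

For (b), consider the convex set $Q=\operatorname{co}T(x)+7\mu rB^*$. Because $K$ is weakly compact and convex, Sion's minimax theorem [12] gives
$$\sup_{\ell\in Q}\min_{y\in K}\langle\ell,y-x\rangle=\min_{y\in K}\big(f(x,y)+7\mu r\|y-x\|\big)=0.$$
Choose $\ell=x^*+g$, with $x^*\in\operatorname{co}T(x)$ and $\|g\|\le7\mu r$, such that $\langle\ell,x\rangle\le\min_K\ell+\mu r^2$.

For $z\in E:=G(x)\cap\overline B(m,7r/6)$ we have $\|z-x\|\le5r/3$, and therefore
$$\langle\ell,z-x\rangle\le\mu\|z-x\|^2+7\mu r\|z-x\|\le15\mu r^2.$$
If $\ell\ne0$, this gives $E\subseteq K(\ell/\|\ell\|,\,16\mu r^2/\|\ell\|)$. By (3),
$$r^2\le\alpha(E)^2\le\frac{16\mu r^2R(K)}{\|\ell\|}.$$
Thus $\|\ell\|\le16\mu R(K)$, which is also true if $\ell=0$. Using (2), we get
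$$\|x^*\|\le16\mu R(K)+7\mu\alpha(K)\le30\mu R(K).$$
The hypothesis of (b) forces $x^*=0$. Then $f(x,\cdot)\ge0$, so $x\in S(T,K)$, a contradiction. □

We turn to unbounded sets. For a given $\rho>0$, consider the coercivity condition of [3] and a stronger variant of it:

(C) For every $x\in K$ with $\|x\|>\rho$, there is $y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$.

(C′) For every $x\in K$ with $\|x\|>\rho$, there is $y\in K$ with $\|y\|\le\rho$ and $f(x,y)\le0$.

**Theorem 2.2** *Let $K$ be convex, and let $T:K\to2^{X^*}\setminus\{\emptyset\}$ have weak\* compact values. Suppose that, for some $\rho'>\rho$, the set $K'=K\cap\overline B(0,\rho')$ and the restriction of $T$ to $K'$ satisfy (H).*

(a) *If (C′) holds, then $S_\sigma(T,K)\ne\emptyset$ for $\sigma=14\mu\,\alpha(K')\,\rho'/(\rho'-\rho)$.*

(b) *Suppose that (C) holds, that $R(K')<\infty$, and that $\|x^*\|>30\mu R(K')$ for every $x\in K'$ and every nonzero $x^*\in\operatorname{co}T(x)$. Then $S(T,K)\ne\emptyset$.*

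*Proof* Theorem 2.1 gives $x\in S_\lambda(T,K')$, with $\lambda=7\mu\alpha(K')$ in case (a) and $\lambda=0$ in case (b). If $\|x\|<\rho'$, every segment from $x$ to a point of $K$ starts in $K'$, and so $x\in S_\lambda(T,K)$.

Let $\|x\|=\rho'$, and take $y$ from the coercivity condition. Given $v\in K$, put
$$\beta=\frac{\|v-x\|}{\rho'-\|y\|},\qquad z=\frac{v+\beta y}{1+\beta}.$$
Then $(1+\beta)\|z\|\le\rho'+\|v-x\|+\beta\|y\|=(1+\beta)\rho'$, so $z\in K'$. Since $f(x,y)\le0$,
$$f(x,v)\ge(1+\beta)f(x,z)\ge-\lambda\big(\|v-x\|+\beta\|y-x\|\big)\ge-\frac{2\rho'\lambda}{\rho'-\|y\|}\,\|v-x\|.$$
Both assertions follow. □

Let us compare these theorems with earlier ones. A compact set is separable and has $\alpha=R=0$, so the condition on $\|x^*\|$ is void for it. Hence either part of Theorem 2.1 contains [3, Proposition 2.3], and Theorem 2.2(b) contains [3, Theorem 2.1], in arbitrary normed spaces. For $\mu=0$, Theorem 2.1(a) gives the existence result of [1] for operators and sets satisfying (H). These are the two cases in which the product $\mu\alpha(K)$ vanishes.

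For $\mu>0$, Theorem 2.1(b) gives exact solutions on noncompact sets. For example, let $K$ be the sum of a Hilbert ball of radius $\rho$ and a compact convex set. Then $S(T,K)\neq\emptyset$ for every single-valued, hemicontinuous, relaxed $\mu$ quasimonotone operator with $\|T(x)\|>240\mu\rho$ on $K$. In contrast with [6], neither smoothness nor weak semicontinuity is assumed, and no uniqueness is claimed.

When $K$ is separable, our proofs use upper hemicontinuity only through Lemma 2.1(i). That property, which is of the upper sign type studied in [4], may then be assumed in its place.

## 3 Optimality in Hilbert Spaces

In this section $X$ is a real Hilbert space, identified with its dual. We show that $\mu\alpha(K)$ and $\mu R(K)$ are the correct quantities in Theorem 2.1 for each individual set $K$.

We rely on a theorem of Lin and Sternfeld [13] on the minimal displacement problem of Goebel [14]: if a convex subset $\Delta$ of a normed space is not totally bounded, then some Lipschitz map $F_0:\Delta\to\Delta$ satisfies $\inf_{\xi\in\Delta}\|\xi-F_0(\xi)\|>0$. We need a version whose constants do not depend on the set.

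**Lemma 3.1** *There are absolute constants $\delta\in(0,1)$ and $L\geq1$ with the following property. For every closed bounded convex set $C\subseteq X$ with $a=\alpha(C)>0$, there are a map $F:X\to C$ and an $L$-Lipschitz map $V:X\to X$ such that, for all $x\in X$,*
$$\|V(x)\|=\delta a,\qquad\langle V(x),F(x)-x\rangle=-\delta a\|F(x)-x\|\le-\delta^2a^2.\tag{12}$$

*Proof* Apply the Lin–Sternfeld theorem once and for all to
$$\Delta=\Big\{\xi\in\ell^2:\xi_n\ge0,\ \sum_n\xi_n\le1\Big\}.$$
We obtain an $L_0$-Lipschitz map $F_0:\Delta\to\Delta$ and $\delta_0\in(0,1)$ with $\|\xi-F_0(\xi)\|\ge\delta_0$ on $\Delta$.

Finitely many balls of radius $a/3$ cannot cover $C$. Hence $C$ contains a sequence $(x_n)_{n\ge1}$ with mutual distances at least $a/3$. Passing to a subsequence, we may assume that $x_n\to x_0\in C$ weakly and $\|x_n-x_0\|\to b$, where $b\ge a/6$. The vectors $u_n=(x_n-x_0)/b$ tend weakly to zero, and their norms tend to $1$. After a further passage to a subsequence, the Gram–Schmidt process gives an orthonormal sequence $(e_n)$ with $\sum_n\|u_n-e_n\|^2\le1/4$.

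The affine map $\Phi(\xi)=x_0+b\sum_n\xi_nu_n$ therefore satisfies
$$\frac b2\|\xi-\xi'\|\le\|\Phi(\xi)-\Phi(\xi')\|\le\frac{3b}2\|\xi-\xi'\|,$$
and $\Phi(\Delta)$ is a closed convex subset of $C$. Let $P$ be the metric projection onto $\Phi(\Delta)$, and put $F=\Phi\circ F_0\circ\Phi^{-1}\circ P$. This map is $3L_0$-Lipschitz. Since $P$ is nonexpansive and fixes $F(x)$,
$$\|x-F(x)\|\ge\|P(x)-F(x)\|\ge b\delta_0/2\ge\delta a,\qquad\text{where }\delta=\delta_0/12.$$
Let $V(x)$ be the projection of $x-F(x)$ onto $\overline B(0,\delta a)$. Then (12) holds, and $V$ is Lipschitz with constant $L=1+3L_0$. □

**Theorem 3.1** *There is an absolute constant $\kappa>0$ such that the following hold for every $\mu>0$ and every noncompact closed bounded convex subset $K$ of a Hilbert space $X$.*

(a) *Some $\mu$-Lipschitz operator $T:K\to X$ satisfies $S_{\kappa\mu\alpha(K)}(T,K)=\emptyset$.*

(b) *For every $R_0\in(0,R(K))$, some $\mu$-Lipschitz operator $T:K\to X$ satisfies $\|T(x)\|\ge\kappa\mu R_0$ on $K$ and $S(T,K)=\emptyset$.*

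*Proof* Put $\kappa=\delta^2/(2L)$.

(a) Apply Lemma 3.1 to $C=K$, and let $T=(\mu/L)V$. By (12), inequality (1) fails at $y=F(x)$ for every $x\in K$ and every $\sigma<\mu\delta\alpha(K)/L$. This includes $\sigma=\kappa\mu\alpha(K)$.

(b) Choose a slice $C=K(\ell,\varepsilon)$ such that $a=\alpha(C)$ satisfies $a^2>R_0\varepsilon$, and apply Lemma 3.1 to it. For $0\le\lambda\le2\kappa\mu R_0$, the operator $T_\lambda=\lambda\ell+(\mu/L)V$ is $\mu$-Lipschitz. Since $F(x)\in C$, we have, for every $x\in K$,
$$\langle T_\lambda(x),F(x)-x\rangle\le\lambda\varepsilon-\frac{\mu\delta^2a^2}{L}\le2\kappa\mu(R_0\varepsilon-a^2)<0.$$
Thus $S(T_\lambda,K)=\emptyset$. Take $\lambda=0$ if $\mu\delta a/L\ge\kappa\mu R_0$, and $\lambda=2\kappa\mu R_0$ otherwise. In both cases $\|T_\lambda(x)\|\ge\kappa\mu R_0$ on $K$. □

Theorems 2.1(b) and 3.1(b) together characterize the sets on which all sufficiently large operators admit a solution.

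**Corollary 3.1** *Let $\mu$ and $K$ be as in Theorem 3.1. Let $\Lambda$ be the supremum of $\inf_{x\in K}\|T(x)\|$ over all single-valued, hemicontinuous, relaxed $\mu$ quasimonotone operators $T$ with $S(T,K)=\emptyset$. Then*
$$\kappa\mu R(K)\le\Lambda\le30\mu R(K).$$
*In particular, $\Lambda$ is finite if and only if $R(K)$ is finite.*
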